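# A square-root law for dynamical sampling of bandlimited graph signals with slowly relocated sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that monitor a heat diffusion on a graph can be read often but moved only occasionally. We study the noise amplification in recovering a $k$-bandlimited signal on $n$ vertices from $m$ sensors that change vertices once every $h$ time units. Let $\sigma_1\le\dots\le\sigma_k$ be the frequencies in the band, $\Lambda=h\sum_j\sigma_j/m$ and $\tau=h\sigma_k$. Suppose that $\Lambda/\tau^2\to\infty$ and that $\Lambda$ outgrows every power of $\log n$. On every connected graph, every schedule amplifies noise by at least $\exp\big((1-o(1))\sqrt{\Lambda\log(\Lambda/\tau^2)}\big)$ for some starting time. Independent random relocation with $\sqrt\Lambda$ readings per stop attains this exponent, including its constant, under a local Weyl bound and a delocalization condition. We verify both conditions for a range of low-pass bands on tori of dimension at least two. Under the same conditions, the exponent is at least of order $k/m$ for fixed sensors, and at least of order $\Lambda$ for sensors read once per stop. A further upper bound needs only a coherence condition and also covers sensors that walk along edges. One frequently read sensor walking at unit speed on a random regular graph recovers all signals with amplification $\exp(n^{1/2+o(1)})$, against at least $\exp(cn)$ for a fixed sensor.

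## 1. Introduction

### 1.1. Dynamical sampling with a limited rate of relocation

A quantity that spreads over a network is often modelled by the heat flow $\mathbf x_t=e^{-tL}\mathbf x$, where $L$ is a graph Laplacian. Dynamical sampling [1, 2, 18] aims to recover $\mathbf x$ from few sensors by reading them repeatedly. Its premise is that an extra reading costs much less than an extra sensor location.

Huang, Needell and Tang [16] introduced random designs for this problem when $\mathbf x$ is $k$-bandlimited. In their first regime the sensors are drawn once and stay in place. In their second regime the sensors are drawn afresh before each reading. Their analysis and experiments favour the second regime, where about $k\log k$ samples give a stable embedding. But there every reading needs a new placement. The first regime does use cheap readings, and in their experiments it saves few sensors.

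Between the two lies a natural design: move the sensors occasionally and read them many times at each stop. We determine what this design achieves when the sensors are too few or too slow for a well-conditioned embedding. The quantity of interest is the noise amplification $\kappa$. Its logarithm measures how many digits of precision the readings need.

### 1.2. Summary of contributions

Let $m$ sensors be relocated every $h$ time units, and set

$$
\Lambda=\frac hm\sum_{j\le k}\sigma_j,\qquad \tau=h\sigma_k,\qquad \ell=\sqrt{\Lambda\log(\Lambda/\tau^2)}. \tag{1.1}
$$

We consider sequences of problems in which the number $n$ of vertices tends to infinity and

$$
\Lambda/\tau^2\to\infty,\qquad \frac{\log\Lambda}{\log\log n}\to\infty. \tag{1.2}
$$

If the mean frequency is comparable to $\sigma_k$, this allows $\tau$ to range from slightly above $m/k$ to $o(k/m)$. At the lower end the sensors visit nearly $k$ sites before the signal decays. At the upper end they are nearly fixed.

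Under (1.2) and the spectral conditions (A1) and (A2) of Section 4.4, we prove the following.

| Design | $\log\kappa$ |
|---|---|
| Fixed sensors, any number of readings | at least $c\,k/m$ |
| Relocated sensors, one reading per stop | at least $c\,\Lambda$ |
| Random relocation, at least $\sqrt\Lambda$ readings per stop | $(1+o(1))\,\ell$ in probability |

For example, let each sensor move once per lifetime $1/\sigma_k$ of the fastest mode. The first two exponents are then at least of order $k/m$, while the third is of order $\sqrt{(k/m)\log(k/m)}$.

The last line of the table is our main result, Theorem 4.6. The exponent $\ell$ is optimal on every graph among schedules that must work from every starting time (Theorem 4.3). Under (A1), a schedule tailored to a known starting time can gain at most a constant factor (Proposition 4.4).

Theorem 4.5 gives an upper bound on arbitrary graphs under a single coherence condition. It loses logarithmic factors, but it also covers sensors that cross at most one edge per stop. We do not determine the constant in that setting.

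The square root has a simple explanation. With $\ell$ digits of precision, the signal stays visible for a number of stops proportional to $\ell$. Each stop reveals a number of time derivatives that is also proportional to $\ell$, up to a logarithm. One sensor therefore collects nearly $\ell^2$ numbers. The main work is to show that almost none of them is redundant.

## 2. Related work

### 2.1. Dynamical sampling and mobile sensing

Space-time sampling of diffusion goes back to Lu and Vetterli [18], and its frame theory to [1, 2]. Quantitative obstructions for fixed sensors on the line appear in [3]. On graphs, [16] extends the static random sampling of Puy et al. [24]. Later work treats sparse spectra [15], noise-aware placement [4] and frame bounds [8]. Unnikrishnan and Vetterli [27] showed that moving sensors can lower the sensor density for fields that are bandlimited in space and time.

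### 2.2. Observability of large networks

For fixed sensors or actuators on stable symmetric networks, Pasqualetti, Zampieri and Bullo [23] proved that the cost is at least exponential in $n/m$. Olshevsky [22] related such bounds to logarithmic capacity, and Yan et al. [28] found the scaling $e^{n/m}$ numerically. The benefit of time-varying input locations is studied in [21]; see also the survey [5]. We know of no earlier result giving the square-root exponent or its constant.

Several ideas in our proofs have earlier sources. The determinant identity behind Theorem 4.3 is a form of the data-rate argument of control theory [20]. Logarithmic convexity is a classical tool for observing heat flows [6]. The fact that a zero of high order makes a function of Gaussian growth small on a disc underlies multiple sampling in Fock space [7]. We also use Gallagher's large sieve argument [9] and the leave-one-out resolvent method [19, 25].

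## 3. Preliminaries and Notation

### 3.1. Operators and bandlimited signals

Let $L$ be the normalized Laplacian of a connected weighted undirected graph on $[n]$. It has eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$ and real orthonormal eigenvectors $\mathbf u_j$. Fix $2\le k\le n$. A signal is $k$-bandlimited if it lies in the span of $\mathbf u_1,\dots,\mathbf u_k$.

Put $s_j=\sigma_j/\sigma_k$. For an interval $I$, let

$$
P_I=\sum_{j\le k,\ s_j\in I}\mathbf u_j\mathbf u_j^\top .
$$

We regard its range as a complex space.

### 3.2. Notation

The coordinate vectors are $\delta_i$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive constants that may change between occurrences. We assume $m\le n$. Sampling distributions $\mathbf p=(p_i)$ satisfy $p_i\ge n^{-2}$. We write

$$
\Gamma=\sqrt{\tau k/m},\qquad H=\tfrac12\log(\Lambda/\tau^2),
$$

so that $\Lambda=\Gamma^2k^{-1}\sum_{j\le k}s_j$ and $\ell^2=2\Lambda H$. Under (1.2), eventually $\sqrt\Lambda\le k/m$ and $H\le\log n$.

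## 4. Sampling of $k$-bandlimited diffusion fields with relocated sensors

### 4.1. The sampling procedure

**Definition 4.1.** A *schedule* places sensor $a\in[m]$ at a vertex $\omega_{t,a}$ during the *stop* $[th,(t+1)h)$, for $t=0,1,\dots$. Each sensor takes $J$ equally spaced readings per stop. The *noise amplification* is

$$
\kappa=\sup_{\mathbf x\ne0}\ \frac{\|\mathbf x\|}{\sup_{t\ge0,\ a\in[m],\ 0\le q<J}\big|\mathbf x_{(t+q/J)h}(\omega_{t,a})\big|}\in[1,\infty],
$$

where $\mathbf x$ ranges over $k$-bandlimited signals. We write $\kappa_t$ for the same quantity when the diffusion starts at the beginning of stop $t$. Thus $\kappa=\kappa_0$.

We use two random schedules.

- **Independent relocation.** All $\omega_{t,a}$ are independent with law $\mathbf p$.
- **Walking sensors.** The sensors follow independent stationary lazy random walks, with one step per stop. Here $\mathbf p$ is proportional to the degrees.

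### 4.2. Coherence of spectral windows

**Definition 4.2.** For an interval $I$, set

$$
\nu^2(I)=\max_i\frac{\|P_I\delta_i\|^2}{p_i},\qquad
\theta(I)=\max_{\mathbf y\in\operatorname{ran}P_I,\ \|\mathbf y\|\le1}\ \sum_i\frac{|\mathbf y(i)|^4}{p_i}.
$$

The first quantity is the weighted coherence of [24], restricted to a window of frequencies. It is subadditive in $I$ and is at least $\operatorname{rank}P_I$. The second measures how far a signal from the window can concentrate in space. One always has $\theta(I)\le\nu^2(I)$.

### 4.3. Limits that hold for all schedules

**Theorem 4.3.** *Assume (1.2). For all graphs, all schedules and all $J$,*

$$
\sup_t\log\kappa_t\ge(1-o(1))\,\ell .
$$

**Proposition 4.4.** *Assume (1.2) and $\sigma_{\lceil k/2\rceil}\ge c_0\sigma_k$ for a fixed $c_0>0$. There is $c>0$, depending only on $c_0$, such that eventually:*

*(a) $\log\kappa\ge c\ell$ for every schedule and every $J$;*

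*(b) $\log\kappa\ge c\Lambda$ for every schedule if $J=1$;*

*(c) $\log\kappa\ge ck/m$ for every $J$ if the sensors never move.*

### 4.4. Recovery by random relocation

Put $b=1$ for independent relocation and $b=\lceil42\log n/\sigma_2\rceil$ for walking sensors.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Let $n\ge C$, $R\ge\log^3n$, $Cb\le R/\tau\le n^2$ and $J\ge R$. If*

$$
\frac{mR}{b\tau}\ \ge\ C\log n\ \max_{|I|=1/R}\nu^2(I), \tag{4.1}
$$

*then $\log\kappa\le CR\sqrt{\log(R/\tau)}$ with probability at least $1-n^{-10}$.*

If $\nu^2(I)\le Bk|I|$ on this scale, then (4.1) holds with $R$ of order $\Gamma\sqrt{Bb\log n}$.

For the exact exponent we use two conditions.

**(A1) Local Weyl bound.** There is a fixed continuous probability density $\varrho$ on $[0,1]$ such that, with $\eta=1/(\Gamma\log n)$,

$$
\nu^2([s,s+\eta])\le k\eta\,(\varrho(s)+o(1))\qquad\text{uniformly in }s\in[0,1].
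$$

**(A2) Delocalization.** For all $s\ge\log^{-2}n$,

$$
\theta([s,s+1/\Gamma])\le\frac{k}{\Gamma\log^{30}n}.
$$

Under (A1), any weak limit of the empirical distribution of the $s_j$ is dominated by $\varrho\,ds$, and so equals it. Hence

$$
\Lambda/\Gamma^2\to\int_0^1s\varrho(s)\,ds>0, \tag{4.2}
$$

and the hypothesis of Proposition 4.4 holds. Condition (A1) already bounds the left side of (A2) by $Ck/\Gamma$. Thus (A2) asks only for a polylogarithmic improvement.

**Theorem 4.6.** *Assume (1.2), (A1), (A2) and $J\ge\sqrt\Lambda$. Then the following hold.*

*(i) Fix $\epsilon>0$ and use independent relocation. For large $n$, with probability at least $1-n^{-9}$, we have $\log\kappa\le(1+\epsilon)\ell$. This remains true if only the first $T=\lceil(\Gamma/\tau)\log^2n\rceil$ stops are used.*

*(ii) For independent relocation, $\log\kappa/\ell\to1$ in probability.*

*(iii) The infimum of $\sup_t\log\kappa_t$ over all schedules is $(1+o(1))\ell$.*

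## 5. Reconstruction from space-time samples

Let $\Phi$ map a bandlimited signal to its readings in the first $T$ stops, and let $\mathbf y=\Phi\mathbf x+\mathbf e$. Ordinary least squares attains the exponent.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.6, use independent relocation and fix $\epsilon>0$. With probability tending to one, both of the following hold.*

*(i) For all bandlimited $\mathbf x$ and all $\mathbf e$, the bandlimited minimizer $\mathbf x^*$ of $\|\Phi\mathbf x^*-\mathbf y\|$ satisfies $\|\mathbf x^*-\mathbf x\|\le e^{(1+\epsilon)\ell}\|\mathbf e\|$.*

*(ii) Every decoder has error at least $e^{(1-\epsilon)\ell}$ for some bandlimited $\mathbf x$ and some $\mathbf e$ with $\|\mathbf e\|_\infty\le1$.*

## 6. Examples

### 6.1. Tori

**Corollary 6.1.** *Fix $d\ge2$ and $\delta>0$. Consider $\mathbb Z_N^d$ with uniform $\mathbf p$, and suppose that $\sigma_k\le1/(2d)$ and $\sigma_k<\sigma_{k+1}$. If (1.2) holds and $\Lambda\le k^{2/d-\delta}$, then the conclusions of Theorem 4.6 hold for $J\ge\sqrt\Lambda$.*

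For instance, take $d=2$, one sensor, $h=1$ and $k\sim n^\alpha$ with $1/2<\alpha<1$. Then $\tau\sim\pi k/n$ and $\Lambda\sim\pi k^2/(2n)$, so

$$
\log\kappa=(1+o(1))\,k\sqrt{\frac{\pi\log n}{2n}}\qquad\text{in probability}.
$$

### 6.2. Random regular graphs

**Corollary 6.2.** *Fix $d\ge3$ and take a uniformly random $d$-regular graph. Let $k=n$, $m=1$, $h=1$ and $J\ge n$. With probability tending to one, a walking sensor has $\log\kappa=n^{1/2+o(1)}$. On the same graph, every fixed sensor and every schedule with $J=1$ has $\log\kappa\ge cn$.*

## 7. Supplementary material: proofs

In Sections 7.1–7.5 we replace $L$ by $L/\sigma_k$ and rescale time accordingly. The frequencies are then $s_j\in[0,1]$, and each stop has length $\tau$.

### 7.1. Lower bounds

**Proof of Theorem 4.3.** Work on $V=\operatorname{span}(\mathbf u_2,\dots,\mathbf u_k)$, with orthogonal projector $P_V$. Let $A=e^{-\tau L}|_V$, so that $\|A\|<1$ and $\log\det A=-m\Lambda$. Define

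$$
\mathbf v_{t,a,q}=\frac{(\sqrt2\,\tau L)^q}{q!}P_V\delta_{\omega_{t,a}},\qquad
O_t=\sum_{a=1}^m\sum_{q\ge0}\mathbf v_{t,a,q}\mathbf v_{t,a,q}^\top .
$$

Taylor expansion and Cauchy–Schwarz give $|\mathbf x_s(\omega_{t,a})|^2\le2\langle\mathbf x,O_t\mathbf x\rangle$ for $\mathbf x\in V$ and $0\le s\le\tau$.

Put $\beta=e^{-6\ell}/k$ and

$$
W_t=\sum_{r\ge0}A^r(O_{t+r}+\beta\,\mathrm{Id})A^r=AW_{t+1}A+O_t+\beta\,\mathrm{Id}.
$$

Then $W_t\succeq\max(\beta,\kappa_t^{-2}/2)\,\mathrm{Id}$. For a given problem, $\log\det W_t$ is bounded uniformly in $t$ and in the schedule. Set

$$
g_t=\log\det W_t-\log\det W_{t+1}+2m\Lambda=\log\frac{\det W_t}{\det(AW_{t+1}A)}. \tag{7.1}
$$

The function $\log\det(\mathrm{Id}+\cdot)$ is monotone and subadditive on positive semidefinite matrices, by Fischer's inequality [11]. So if $AW_{t+1}A\succeq e^{-2y}\mathrm{Id}$, then

$$
g_t\le k\log(1+e^{2y}\beta)+m\sum_{q\ge0}\log\Big(1+e^{2y}\frac{(2\tau^2)^q}{q!^2}\Big). \tag{7.2}
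$$

Write $\alpha_t=\log\kappa_t/\ell$ and suppose that $\alpha_{t+1}\le2$. We may take $y=\alpha_{t+1}\ell+\tau+1$, where $\tau=o(\ell)$. The first term of (7.2) is then at most $1$.

We have $(\sqrt2\tau)^q/q!\le\min\{e^{2\tau},(4\tau/q)^q\}$. The terms with $q<\sqrt\Lambda/H$ therefore sum to $O(\ell\sqrt\Lambda/H+\ell)=o(\Lambda)$. For the other terms, $4\tau/q\le e^{-H'}$ with $H'=H-\log(4H)$. Their sum is at most

$$
\sum_{q\ge0}\log\big(1+e^{2(y-qH')}\big)\le\frac{y^2}{H'}+O(y+1).
$$

Since $\ell^2=2\Lambda H$, we obtain, uniformly over schedules,

$$
g_t\le2m\Lambda\,(\alpha_{t+1}^2+o(1))\qquad\text{if }\alpha_{t+1}\le2. \tag{7.3}
$$

By (7.1), the long-run average of $g_t$ is $2m\Lambda$. Hence $\sup_t\alpha_t\ge1-o(1)$. ∎

For later use, note that $AW_{t+1}A\succeq e^{-2\tau}\beta\,\mathrm{Id}$ and $\|O_t\|\le me^{3\tau}$. Thus in all cases

$$
g_t\le Ck(\ell+\log n)\le n^3. \tag{7.4}
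$$

**Proof of Proposition 4.4.** The hypothesis gives $\Lambda\asymp\Gamma^2$. The span of the $\mathbf u_j$ with $\lceil k/2\rceil\le j\le k$ has dimension at least $k/2$. Its unit vectors satisfy $\|\mathbf x_t\|\le e^{-c_0t}$.

If $mT_0D\le k/4$, some such unit vector satisfies

$$
(L^q\mathbf x_{t\tau})(\omega_{t,a})=0\qquad(q<D,\ t<T_0,\ a\in[m]).
$$

By Taylor's theorem, its readings in the first $T_0$ stops are at most $(e\tau/D)^D$. Its later readings are at most $e^{-c_0T_0\tau}$.

For (a), take $D=\lfloor\Gamma/(2\sqrt H)\rfloor$ and $T_0=\lfloor\Gamma\sqrt H/(2\tau)\rfloor$. Both bounds are at most $e^{-c\ell}$.

For (b), take $D=1$ and $T_0=\lfloor k/(4m)\rfloor$. With one reading per stop, the readings in the first $T_0$ stops vanish.

For (c), impose the conditions only at $t=0$, with $D=\lfloor k/(4m)\rfloor$. The readings are at most $(e/8)^D$ up to time $D/8$, and at most $e^{-c_0D/8}$ afterwards. ∎

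### 7.2. From heat readings to imaginary time

For a unit bandlimited $\mathbf x$, let $\psi(t)=\log\|\mathbf x_t\|$. This function is smooth and convex on $\mathbb R$, and $-1\le\psi'\le0$.

We say that the disc with real centre $t_*$ and radius $\rho$ *observes* an interval $I$ if the following holds. For every unit $\mathbf y\in\operatorname{ran}P_I$, there are a stop $t$, a sensor $a$ and a real $v$ with

$$
(t\tau-t_*)^2+v^2\le\rho^2,\qquad |(e^{-\mathrm ivL}\mathbf y)(\omega_{t,a})|\ge n^{-2}.
$$

Any disc containing such a disc also observes $I$.

**Lemma 7.1.** *Fix $0<\epsilon\le1/10$, and let $n$ and $R/\tau$ exceed a constant depending on $\epsilon$. Let $t_0\ge R$ and $w\ge\log^2n/R$, and let $D$ be an integer with $\log^2n\le D\le J$. Put $s_0=-\psi'(t_0)$ and suppose that*

$$
\psi(t_0+u)\le\psi(t_0)-s_0u+Du^2/R^2\qquad(|u|\le2R). \tag{7.5}
$$

*Suppose also that whenever $|s_j-s_0|\le2\sqrt{D\log n}/R$, the disc with centre $t_0$ and radius $(1-2\epsilon)R$ observes the interval of length $w$ centred at $s_j$. Then some reading taken before time $t_0+2R$ has modulus at least*

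$$
\exp\big(\psi(t_0)-2s_0R-D\log(200R/\tau)\big).
$$

**Proof.** Suppose that all these readings are smaller. Let $\mathbf y=\mathbf x_{t_0}/\|\mathbf x_{t_0}\|$ and $\gamma=2D/R^2$.

*Step 1: one stop.* Consider a sensor at vertex $i$ during a stop that begins at time $t_0+u$, with $|u|\le R$. The function $F(z)=e^{s_0z}(e^{-zL}\mathbf y)(i)$ is entire. By (7.5), $|F(z)|\le e^{\gamma(\operatorname{Re}z)^2/2}$ when $|\operatorname{Re}z|\le2R$. Define

$$
G(\zeta)=F(u+\zeta)\exp\big(-\gamma(u^2/2+u\zeta+\zeta^2/4)\big).
$$

Then

$$
|G(\zeta)|=|F(u+\zeta)|\,e^{-\gamma(u+\operatorname{Re}\zeta)^2/2}\,e^{\gamma|\zeta|^2/4}, \tag{7.6}
$$

so $|G|\le e^{D/2}$ on $|\zeta|\le R$.

Among the reading times of this stop, choose $D$ equally spaced offsets $\zeta_q\in[0,\tau]$ with spacing at least $\tau/(2D)$. Our supposition gives $|G(\zeta_q)|\le e^{D/2}(\tau/200R)^D$. Let $\Pi$ be the Lagrange interpolant of $G$ at these points. On $|\zeta|\le R$,

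$$
|\Pi(\zeta)|\le\max_q|G(\zeta_q)|\,\frac{(8RD/\tau)^{D-1}}{(D-1)!}\le\max_q|G(\zeta_q)|\,(8eR/\tau)^D\le e^{-D}.
$$

The maximum principle, applied to $(G-\Pi)/\prod_q(\zeta-\zeta_q)$, now gives

$$
|G(\zeta)|\le e^{-D}+2e^{D/2}\Big(\frac{|\zeta|+\tau}{R-\tau}\Big)^D .
$$

Take $\zeta=\mathrm iv-u$ and $r=|\zeta|/R\le1-\epsilon$. By (7.6),

$$
|(e^{-\mathrm ivL}\mathbf y)(i)|\le e^{-D}+2\Big(\frac{r+\tau/R}{1-\tau/R}\,e^{(1-r^2)/2}\Big)^D\le3e^{-c_\epsilon D}. \tag{7.7}
$$

The last step holds because $re^{(1-r^2)/2}$ increases strictly to $1$ on $[0,1]$ and $\tau/R$ is small.

*Step 2: localization in frequency.* Choose $j$ with $|\langle\mathbf y,\mathbf u_j\rangle|\ge n^{-1/2}$. Then (7.5) gives $n^{-1/2}e^{-(s_j-s_0)u}\le e^{Du^2/R^2}$. Taking $u=\pm R\sqrt{\log n/D}$ shows that $|s_j-s_0|\le2\sqrt{D\log n}/R$.

Let $I$ be the interval of length $w$ centred at $s_j$. Let $Y$ be a centred Gaussian variable with standard deviation $R/\log n$, and put

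$$
\mathbf y'=\mathbb E\,e^{-\mathrm iY(L-s_j)}\mathbf y=\exp\Big(-\frac{R^2(L-s_j)^2}{2\log^2n}\Big)\mathbf y .
$$

Then $\|P_I\mathbf y'\|\ge n^{-1/2}$ and $\|\mathbf y'-P_I\mathbf y'\|\le e^{-(\log^2n)/8}$. Also $\mathbb P(|Y|>\epsilon R)\le2e^{-\epsilon^2(\log^2n)/2}$.

Averaging (7.7) therefore gives $|(e^{-\mathrm ivL}P_I\mathbf y')(i)|\le e^{-c_\epsilon\log^2n}$ whenever $u^2+v^2\le(1-2\epsilon)^2R^2$. This contradicts the assumption that the disc observes $I$. ∎

### 7.3. Proof of Theorem 4.5

We use the matrix Chernoff bound [26, Theorem 1.1] in the following form. Let $X_a$ be independent positive semidefinite matrices of size at most $n$, with $\|X_a\|\le B$ and $\sum\mathbb EX_a\succeq\mu\,\mathrm{Id}$. Then

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum X_a\Big)\le\mu/2\Big)\le ne^{-\mu/(8B)}. \tag{7.8}
$$

*The matrices of a disc.* Fix an interval $I$ of length $w$ and a disc with centre $t_*\in\tau\mathbb N$ and radius $\rho\le t_*$. From now on the index $a$ denotes a *visit*, that is, a pair consisting of a stop and a sensor. For a visit to vertex $i$ at stop $t$, let $Z_a$ have the columns

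$$
(\mathcal Np_i)^{-1/2}e^{\mathrm ivL}P_I\delta_i,\qquad v\in(\pi/w)\mathbb Z,\quad (t\tau-t_*)^2+v^2\le\rho^2 .
$$

Here $n_a$ is the number of columns of $Z_a$, and $\mathcal N=\sum_an_a$. On $\operatorname{ran}P_I$ we have $\mathbb EZ_aZ_a^*=(n_a/\mathcal N)\,\mathrm{Id}$. Since $p_i\ge n^{-2}$, the disc observes $I$ as soon as $\sum_aZ_aZ_a^*\succeq n^{-2}\mathrm{Id}$.

For $0<\eta\le w$ we claim that

$$
\|Z_a\|^2\le\frac{2w}{\mathcal N}\Big(\frac1\eta+2\rho\Big)\max_{s\in I\cap[0,1]}\nu^2([s,s+\eta]). \tag{7.9}
$$

Let $\mathbf c$ be a unit vector and $f(s)=\sum_vc_ve^{\mathrm ivs}$. Then $\|Z_a\mathbf c\|^2=(\mathcal Np_i)^{-1}\sum_{s_j\in I}|f(s_j)|^2\mathbf u_j(i)^2$, where $j\le k$. Cover $I\cap[0,1]$ by consecutive intervals $I'$ of length $\eta$. On each of them,

$$
\max_{I'}|f|^2\le\eta^{-1}\int_{I'}|f|^2+2\int_{I'}|ff'|.
$$

These intervals lie within one period of $f$. Over a period, $\int|f|^2=2w$ and $\int|f'|^2\le2w\rho^2$. Summing proves (7.9).

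*All discs observe all windows.* Take $\rho=R/2$, $w=\log^2n/R$ and $\eta=1/R$. Keep only the stops whose index is divisible by $b$. Then $\mathcal N\ge cmwR^2/(b\tau)$. If the constant in (4.1) is large enough, (7.9) gives $\|Z_a\|^2\le1/(200\log n)$. For independent visits, (7.8) shows that the disc observes $I$ except with probability $n^{-20}$.

For walking sensors, the law after $b$ steps from any vertex is within total variation distance $ne^{-b\sigma_2/2}\le n^{-20}$ of $\mathbf p$. This is the standard spectral gap bound [17]. A disc involves at most $2n^3$ visits. The retained ones can thus be coupled with independent visits except with probability $2n^{-17}$.

A union bound gives an event $\mathcal E_R$ of probability at least $1-n^{-10}$. On this event, every disc of radius $R/2$ with centre in $\tau\mathbb N\cap[R/2,n^3\tau]$ observes every interval of length $w$ centred at some $s_j$.

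*Comparison with a parabola.* Suppose that $t_1\ge0$ and $-\psi'(t_1)\le s$. Let $D$ be an integer with $\log^2n\le D\le J$, and put $t_2=t_1+2R+sR^2/(2D)$. Assume $t_2\le n^3\tau$.

On $[t_1,\infty)$ we have $-s\le\psi'\le0$. Hence $\psi(t)-D(t-t_2)^2/R^2$ attains its maximum on this half-line at some $t_0\in[t_1+2R,t_2]$. At that point (7.5) holds, and $\psi(t_0)\ge\psi(t_1)-s(t_2-t_1)$.

On $\mathcal E_R$, Lemma 7.1 applies with $\epsilon=1/10$. It gives a reading before time $t_2+2R$ with

$$
\log|\text{reading}|\ge\psi(t_1)-4sR-\frac{s^2R^2}{2D}-D\log(200R/\tau). \tag{7.10}
$$

To finish, take $t_1=0$, $s=1$ and $D=\lceil R/\sqrt{\log(R/\tau)}\rceil$. ∎

### 7.4. Removing the oversampling

The Chernoff bound needs summands of norm about $1/\log n$. The next lemma allows any norm bounded away from $1$, provided that a fourth moment is small.

**Lemma 7.2.** *Fix $0<\epsilon<1$ and let $n$ be large. Consider at most $n$ independent complex matrices $Z_a$. Suppose that each takes at most $n$ values, has at most $K=\log^4n$ columns, and has the same number of rows, at most $n$. Put $X_a=Z_aZ_a^*$ and assume that*

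$$
\mathbb EX_a=\pi_a\mathrm{Id},\quad \sum_a\pi_a=1,\quad \|X_a\|\le1-\epsilon,\quad
\sum_a\sup_{\|\mathbf y\|=1}\mathbb E\langle\mathbf y,X_a\mathbf y\rangle^2\le\vartheta:=\log^{-22}n .
$$

*Then $\sum_aX_a\succeq(\log n)^{-3}\mathrm{Id}$ with probability at least $1-n^{-20}$.*

**Proof.** Each $\pi_a$ is at most $\sqrt\vartheta$. So we can split the indices into two batches, the second having total weight in $[\epsilon/4,\epsilon/2]$. Let $X$ and $X'$ be the sums over the first and second batch. Put $\xi=\log^{-2}n$ and

$$
Q=(X+\xi)^{-1},\qquad Q_a=(X-X_a+\xi)^{-1},\qquad \bar Q=\mathbb EQ,\qquad \mu=\|\bar Q\|,
$$

where $a$ belongs to the first batch. With $N_a=(\mathrm{Id}+Z_a^*Q_aZ_a)^{-1}$, the Woodbury formula gives

$$
Z_a^*Q=N_aZ_a^*Q_a,\qquad 0\preceq Q_a-Q\preceq Q_aX_aQ_a. \tag{7.11}
$$

*Step 1: concentration of quadratic forms.* Fix $\|\mathbf y\|\le1$ and reveal the first batch in order. Write $\mathbb E_a$ for the conditional expectation after step $a$. The matrix $Q_a$ does not depend on $Z_a$. So the martingale difference of $\langle\mathbf y,Q\mathbf y\rangle$ at step $a$ is $\mathbb E_{a-1}V_a-V_a$, where

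$$
V_a=\mathbb E_a\langle\mathbf y,(Q_a-Q)\mathbf y\rangle\ge0 .
$$

By (7.11) and Jensen's inequality, $\mathbb E_{a-1}V_a^2\le\xi^{-4}\sup_{\|\mathbf z\|=1}\mathbb E\langle\mathbf z,X_a\mathbf z\rangle^2$. Every nonnegative variable $V$ satisfies $\mathbb Ee^{t(\mathbb EV-V)}\le e^{t^2\mathbb EV^2/2}$ for $t\ge0$. Hence

$$
\operatorname{Var}\langle\mathbf y,Q\mathbf y\rangle\le\vartheta\xi^{-4},\qquad
\mathbb P\big(\langle\mathbf y,Q\mathbf y\rangle>\mu+1\big)\le e^{-\xi^4/(2\vartheta)}. \tag{7.12}
$$

The variance bound also holds for each $Q_a$, and (7.11) gives $\|\mathbb EQ_a-\bar Q\|\le\xi^{-2}\sqrt\vartheta$. Put $\bar N_a=(\mathrm{Id}+Z_a^*\bar QZ_a)^{-1}$. Polarizing and summing over matrix entries, we get

$$
\mathbb E\big[\|N_a-\bar N_a\|^2\mid Z_a\big]\le\mathbb E\big[\|Z_a^*(Q_a-\bar Q)Z_a\|^2\mid Z_a\big]\le CK^2\vartheta\xi^{-4}. \tag{7.13}
$$

*Step 2: the mean resolvent is bounded.* Let $\mathbf y$ be a unit vector with $\bar Q\mathbf y=\mu\mathbf y$. From $(X+\xi)Q=\mathrm{Id}$ and (7.11),

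$$
1=\xi\mu+\sum_a\mathbb E\langle Z_a^*\mathbf y,N_aZ_a^*Q_a\mathbf y\rangle .
$$

We have $\sum_a\mathbb E\|Z_a^*\mathbf y\|^2\le1$ and $\sum_a\mathbb E\|Z_a^*Q_a\mathbf y\|^2\le\xi^{-2}$. By Cauchy–Schwarz and (7.13), replacing $N_a$ by $\bar N_a$ changes the sum by at most $CK\sqrt\vartheta\,\xi^{-3}=O(1/\log n)$.

By independence we may then replace $Q_a$ by $\mathbb EQ_a$. Replacing this in turn by $\bar Q$ costs at most $\xi^{-2}\sqrt\vartheta$. Since $\bar N_a\succeq(1+(1-\epsilon)\mu)^{-1}\mathrm{Id}$, for large $n$ we obtain

$$
1+\frac\epsilon4\ \ge\ \frac{(1-\epsilon/2)\mu}{1+(1-\epsilon)\mu}.
$$

It follows that $\mu\le5/\epsilon$.

*Step 3: the second batch.* The unit sphere of $\mathbb C^K$ has a $1/2$-net with at most $5^{2K}$ points [12]. Apply (7.12) to its image under every possible value $Z$ of every matrix in the second batch. Except with probability $n^25^{2K}e^{-(\log^{14}n)/2}$, all these values satisfy

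$$
\|Q^{1/2}Z\|^2\le4(\mu+1)\le24/\epsilon .
$$

Condition on such a first batch and consider

$$
Q^{1/2}(X+\xi X')Q^{1/2}=(\mathrm{Id}-\xi Q)+\xi\,Q^{1/2}X'Q^{1/2}.
$$

Its conditional mean is at least $(\epsilon/4)\mathrm{Id}$. The random summands have norm at most $24\xi/\epsilon$. The deterministic term is positive semidefinite and can be divided into pieces of that size.

By (7.8), the matrix is at least $(\epsilon/8)\mathrm{Id}$ except with probability $ne^{-c_\epsilon\log^2n}$. In that case $X+X'\succeq(\epsilon/8)(X+\xi)\succeq(\epsilon\xi/8)\mathrm{Id}$. ∎

### 7.5. Proofs of Theorem 4.6 and Corollary 5.1

**Proof of Theorem 4.6.** Fix $0<\epsilon\le1/10$. Constants may depend on $\epsilon$ and $\varrho$. By (4.2), $\ell\asymp\Gamma\sqrt H$.

*Step 1: discs of nearly critical area.* Put $w=\log^3n/\Gamma$. For $s_j\ge1/(2\log n)$, let $I_j$ be the interval of length $w$ centred at $s_j$, and let

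$$
\rho_j=\Gamma\sqrt{2(\varrho(s_j)+\epsilon)} .
$$

Form the matrices $Z_a$ of Section 7.3 for $I_j$ and a disc of radius $\rho_j$. Both $\tau$ and $1/w$ are $o(\rho_j)$, so counting lattice points in the disc gives

$$
\mathcal N=(1+o(1))\,mw\rho_j^2/\tau=(1+o(1))\,2kw(\varrho(s_j)+\epsilon).
$$

Apply (7.9) with $\eta=1/(\Gamma\log n)$. By (A1),

$$
\|Z_a\|^2\le\frac{\varrho(s_j)+o(1)}{\varrho(s_j)+\epsilon},
$$

which is bounded away from $1$.

There are $O(k/\Gamma)$ visits, and $n_a\le C\Gamma w=C\log^3n$. Split $I_j$ into $O(\log^3n)$ intervals of length $1/\Gamma$. The triangle inequality in the weighted $\ell^4$ norm, Cauchy–Schwarz and (A2) give $\theta(I_j)\le C(k/\Gamma)\log^{-24}n$. Therefore

$$
\sum_a\sup_{\|\mathbf y\|=1}\mathbb E\|Z_a^*\mathbf y\|^4\le\sum_a\frac{n_a^2}{\mathcal N^2}\,\theta(I_j)\le\frac{C\Gamma}{k}\,\theta(I_j)\le\log^{-22}n .
$$

So Lemma 7.2 applies. With probability at least $1-n^{-16}$, each such $I_j$ is observed by every disc of radius $\rho_j$ with centre in $\tau\mathbb N\cap[\rho_j,n^3\tau]$.

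By (A1), condition (4.1) holds for $R_1=C_1\Gamma\sqrt{\log n}$ with a large constant $C_1$. We also work on the event $\mathcal E_{R_1}$. The rest of the proof of (i) is deterministic and applies to every unit bandlimited $\mathbf x$.

*Step 2: a comparison function.* Put $\tilde\varrho=(\varrho+2\epsilon)/(1-2\epsilon)^2$ on $[0,1]$, and extend it continuously to $\mathbb R$ by constants. Let $\lambda=\Gamma\sqrt H$ and

$$
f(s)=\Big(\epsilon+2\int_0^su\tilde\varrho(u)\,du\Big)^{1/2},\qquad
t(s)=\lambda\Big(\epsilon+\int_s^1\frac{\tilde\varrho(u)}{f(u)}\,du\Big).
$$

The map $s\mapsto t(s)$ is a decreasing bijection of $\mathbb R$. Define $\Psi(t(s))=\lambda f(s)$. Differentiation gives

$$
\Psi'(t(s))=-s,\qquad \Psi''(t(s))=\frac{f(s)}{\lambda\tilde\varrho(s)} .
$$

Moreover $\Psi(t)=\lambda\Psi_1(t/\lambda)$ for a $C^2$ function $\Psi_1$ that does not depend on $n$.

Since $\Psi$ grows superlinearly in both directions, $\psi-\Psi$ attains its maximum at some $t_0$. There $t_0=t(s_0)$ with $s_0=-\psi'(t_0)\in[0,1]$, so $\epsilon\lambda\le t_0\le C\lambda$. Comparison with the point $t(1)=\epsilon\lambda$ gives

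$$
\psi(t_0)\ge\lambda\big(f(s_0)-f(1)-\epsilon\big). \tag{7.14}
$$

*Step 3: the case $s_0\ge1/\log n$.* Choose

$$
R=\Gamma\sqrt{2\tilde\varrho(s_0)},\qquad D=\big\lceil(1+\epsilon)f(s_0)\lambda/H\big\rceil .
$$

Then $D\asymp\Gamma/\sqrt H$, so eventually $\log^2n\le D\le J$. Because $R=o(\lambda)$, on $[t_0-2R,t_0+2R]$ we have

$$
\Psi''\le(1+\epsilon)\frac{f(s_0)}{\lambda\tilde\varrho(s_0)}\le\frac{2D}{R^2}.
$$

The maximality of $t_0$ now gives (7.5).

The frequencies considered in Lemma 7.1 satisfy $|s_j-s_0|\le C\sqrt{\log n/\Gamma}$. For these frequencies, $s_j\ge1/(2\log n)$ and $\rho_j+\tau\le(1-2\epsilon)R$. Thus Step 1 supplies the observation hypothesis of the lemma.

Since $\log(200R/\tau)=H+O(1)$, the lemma and (7.14) give a reading with

$$
\log|\text{reading}|\ge\psi(t_0)-(1+\epsilon)\lambda f(s_0)-o(\lambda)\ge-\lambda\big((1+\epsilon)f(1)+\epsilon+o(1)\big). \tag{7.15}
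$$

*Step 4: the case $s_0<1/\log n$.* Use (7.10) with $t_1=t_0$, $R=R_1$, $s=1/\log n$ and $D=\lceil\Gamma/\log n\rceil$. Each of the three losses in (7.10) is $O(\Gamma)=o(\lambda)$. Together with (7.14), this again gives the final bound in (7.15).

*Step 5: conclusion.* In both cases the reading is taken before time $C\Gamma\log n$, and so within the first $T$ stops. As $\epsilon\to0$, we have $f(1)^2\to2\int_0^1s\varrho(s)\,ds$. By (4.2), this is also the limit of $\ell^2/\lambda^2$. This proves (i).

For (ii), the schedule is stationary, so (7.1) gives $\mathbb Eg_0=2m\Lambda$. Combining (7.3), (7.4) and (i), we find for every $\epsilon\in(0,1)$ that

$$
\mathbb E\big[\alpha_0^2;\ \alpha_0\le1+\epsilon\big]\ge1-o(1).
$$

Hence, for $0<\delta<1$,

$$
\big((1+\epsilon)^2-(1-\delta)^2\big)\,\mathbb P(\alpha_0\le1-\delta)\le(1+\epsilon)^2-1+o(1).
$$

Letting $\epsilon\to0$ shows that $\mathbb P(\alpha_0\le1-\delta)\to0$. Together with (i), this proves (ii).

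For (iii), draw $T$ stops independently and repeat them periodically. Any $T$ consecutive stops are then independent, and $T\le n$. By (i) and a union bound over the $T$ shifts, some such schedule has $\sup_t\log\kappa_t\le(1+\epsilon)\ell$. Theorem 4.3 gives the matching lower bound. ∎

**Proof of Corollary 5.1.** The vector $\Phi(\mathbf x^*-\mathbf x)$ is an orthogonal projection of $\mathbf e$. Its entries therefore have modulus at most $\|\mathbf e\|$, and Theorem 4.6(i) gives (i).

By Theorem 4.6(ii), with probability tending to one there is a bandlimited $\mathbf x$ with $\|\Phi\mathbf x\|_\infty\le1$ and $\|\mathbf x\|\ge e^{(1-\epsilon)\ell}$. Both $\mathbf x$ and $-\mathbf x$ are compatible with the data $\mathbf y=0$. This gives (ii). ∎

### 7.6. Proofs for the examples

**Proof of Corollary 6.1.** It suffices to argue along subsequences on which $\sigma_k$ converges. Divide the Fourier variables by $\sqrt{\sigma_k}$. The $s_j$ are then the values at most $1$ of

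$$
S(\zeta)=\frac1{d\sigma_k}\sum_{r=1}^d\big(1-\cos(\sqrt{\sigma_k}\,\zeta_r)\big)
$$

on a lattice of mesh $\mu=2\pi/(N\sqrt{\sigma_k})$, within one period. There the set $\{S\le3/2\}$ is convex and uniformly bounded. On it, the Hessian of $S$ lies between $\mathrm{Id}/(4d)$ and $\mathrm{Id}/d$.

*Condition (A1).* By convexity, $\{S\le s\}$ contains $\mu^{-d}(V(s)+O(\mu))$ lattice points, uniformly for $s\in[0,1]$, where $V(s)$ is its volume. In particular $\mu\asymp k^{-1/d}$ and $\Lambda\asymp\Gamma^2$. The substitution $z_r=2\sigma_k^{-1/2}\sin(\sqrt{\sigma_k}\zeta_r/2)$ gives

$$
V(s)=\int_{|z|^2\le2ds}\ \prod_r(1-\sigma_kz_r^2/4)^{-1/2}\,dz .
$$

Since $d\ge2$, the function $V'/V(1)$ converges uniformly to a continuous density. By translation invariance, $\nu^2(I)=\operatorname{rank}P_I$. The hypotheses give $\mu\Gamma\log n\to0$, so (A1) follows.

*Condition (A2).* Let $\log^{-2}n\le s\le1$. Let $\Omega$ be the set of lattice points in the band with $S\in[s,s+1/\Gamma]$. For a unit signal $\mathbf y$ with Fourier support in $\Omega$, Parseval's identity gives

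$$
n\sum_i|\mathbf y(i)|^4=\sum_z|\chi(z)|^2,\qquad \chi(z)=\sum_\zeta\hat{\mathbf y}(\zeta+z)\overline{\hat{\mathbf y}(\zeta)} .
$$

There is no wrap-around, since the unscaled frequencies have coordinates in $[-\pi/3,\pi/3]$.

Put $r_0=\Gamma^{-1/8}$. For $|z|\le r_0$, use $|\chi|^2\le|\chi|$ and Schur's test. For $|z|>r_0$, use Cauchy–Schwarz. The result is

$$
\theta([s,s+1/\Gamma])\le\max_\zeta\#\big(\Omega\cap B(\zeta,r_0)\big)+\max_{|z|>r_0}\#\big(\Omega\cap(\Omega-z)\big).
$$

Let $\Sigma=\{|S-s|\le C/\Gamma\}$. Since $\mu\le1/\Gamma$, these two counts are at most $Ck$ times the volumes of $\Sigma\cap B(\zeta,2r_0)$ and $\Sigma\cap(\Sigma-z)$.

At each point of $\Sigma$, some partial derivative of $S$ has modulus at least $c\sqrt s$. Integrating along coordinate lines bounds the first volume by $Cr_0^{d-1}/(\Gamma\sqrt s)\le C\Gamma^{-9/8}\log n$.

For the second volume, consider lines parallel to $z$. Along such a line, $S(\cdot+z)-S$ has derivative at least $c|z|$. So the line meets $\Sigma\cap(\Sigma-z)$ in length at most $C/(\Gamma r_0)$.

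By strong convexity, the line meets $\Sigma$ in total length at most $C\Gamma^{-1/2}$, located at the ends of its chord through $\{S\le s+C/\Gamma\}$. If the line meets $\Sigma\cap(\Sigma-z)$, the length of this chord therefore lies in $[|z|,|z|+C\Gamma^{-1/2}]$.

The chord length is a uniformly strongly concave function of the line, because $S$ is strongly convex and Lipschitz. These lines thus form a set of $(d-1)$-dimensional measure at most $C\Gamma^{-1/4}$. The second volume is then at most $C\Gamma^{-9/8}$.

Altogether $\theta\le Ck\Gamma^{-9/8}\log n$. By (1.2), this implies (A2). ∎

**Proof of Corollary 6.2.** For fixed $d\ge3$, the following facts hold with probability tending to one.

- The gap $\sigma_2$ is bounded below [10].
- All unit eigenvectors satisfy $\|\mathbf u_j\|_\infty\le n^{-1/2+o(1)}$ [14].
- Each nontrivial adjacency eigenvalue lies within $n^{-2/3+o(1)}$ of the corresponding quantile of the Kesten–McKay law [13].

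The Kesten–McKay density is bounded, so $\nu^2(I)\le n^{1+o(1)}|I|$ whenever $|I|\ge n^{-2/3}$. Here $1\le\tau\le2$ and $b=O(\log n)$. Theorem 4.5 therefore applies with $R=n^{1/2+\epsilon}$ for each fixed $0<\epsilon<1/6$. This gives $\log\kappa\le n^{1/2+o(1)}$.

Since $\Lambda=\operatorname{tr}L=n$, the three lower bounds follow from Proposition 4.4. ∎
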